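# Distributed Private Data Analysis with Few Messages: Randomized Response Is Optimal for All Noise-Stable Tasks Unless Key Agreement Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Beimel, Nissim, and Omri proved a lowerbound on the error of information-theoretically $(t,\varepsilon)$-differentially private protocols that sum $n$ bits with a fixed communication pattern and at most $n(t+1)/4$ messages. We extend their theorem to protocols that are private only against efficient coalitions, and from the sum to every noise-stable task, with exact constants.

A protocol with $m$ messages has $k\ge n-1-2m/(t+1)$ parties, besides the one computing the output, that have at most $t$ neighbors. Suppose that infinitely-often key agreement does not exist. Then, for constant $\varepsilon$ and polynomially many parties and rounds:

- On uniform inputs, no protocol solves a noise-stable task on these $k$ bits better than randomized response does, up to $o(1)$.
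- For $k\to\infty$ and every $\lambda>0$, every protocol for the sum errs on some input by more than $\lambda\sqrt k/(2\sinh(\varepsilon/2))$ with probability at least $2\Phi(-\lambda)-o(1)$. This is tight.

The assumption is necessary: both statements fail if infinitely-often key agreement exists. In the random oracle model, which contains the original model, both hold unconditionally.

**Keywords.** Differential privacy, Message complexity, Key agreement, Noise stability.

## 1 Introduction

Suppose that each of $n$ parties holds a private bit, and that they wish to analyze these bits while keeping differential privacy against any $t$ of them. A trusted party could release the sum with error $O(1/\varepsilon)$ [DMNS06]. Without one, the cheapest solution is *randomized response* [War65], in which every party announces a noisy copy of its bit. It takes $O(n)$ messages and has error of order $\sqrt n/\varepsilon$.

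The main theorem of Beimel, Nissim, and Omri [BNO11, Theorem 5.2] says that little more is possible with few messages. For $0<\varepsilon\le1$, an $\ell$-round private protocol with a fixed communication pattern and at most $n(t+1)/4$ messages errs, with constant probability, by $\Omega(\sqrt n/(\varepsilon\ell\sqrt{\log\ell}))$. Later work removed the dependence on $\ell$ [CSS12] and showed that randomized response is exactly optimal when all messages are public [KOV14].

These results are information-theoretic. They rely on the fact that, given the transcript, independent inputs are still independent and each of them is still uncertain. If privacy holds only against efficient observers, the transcript may determine all the inputs, and this reasoning gives nothing. Indeed, threshold homomorphic encryption defeats the bound [BNO11, Example 2.6]. We identify exactly the assumption needed to defeat it, both for the sum and for a general class of analyses.

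### 1.1 The Underlying Models

We use the communication models of [BNO11]. In the *distributed model*, honest-but-curious parties communicate over secure point-to-point channels, and the same channels are used in every execution. One designated party computes the output. A party is *lonely* if it has at most $t$ neighbors. We write $L$ for the set of lonely parties other than the designated one, and $k=|L|$. If at most $m$ messages are sent, then the degrees sum to at most $2m$, so

$$k\ge n-1-\frac{2m}{t+1}.$$

In the *local model*, all parties talk only to an untrusted curator, who computes the output. There $L$ is the set of all input holders.

Protocols and adversaries are polynomial-size circuits in a security parameter $\kappa$. The numbers of parties and rounds may be any polynomials in $\kappa$. The privacy parameter $\varepsilon>0$ is an arbitrary constant.

### 1.2 Our Results

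A *task* has a finite set of outputs $y$ and a bounded utility $U_y(x)$ for each of them, where $x$ is the input of $L$. It is *noise stable* if flipping a small random fraction of a uniform $x$ barely changes the utilities. Examples are estimating a sum, computing a weighted majority or the sign of a constant-degree polynomial, and choosing the largest of a fixed number of linear statistics. Let $\mathrm{opt}_\varepsilon(U)$ be the best expected utility that an unbounded analyst can obtain from randomized response.

**Theorem 1.1.** *Assume that infinitely-often key agreement does not exist. Let $\Pi$ be an efficient, fixed-communication, computationally $(t,\varepsilon)$-differentially private protocol.*

1. *Fix the inputs outside $L$ arbitrarily, and let $x$ be uniform. For every noise-stable task $U$, the expected utility of $\Pi$ is at most $\mathrm{opt}_\varepsilon(U)+o(1)$.*
2. *Suppose that $k\to\infty$, and let $\sigma_k=\sqrt k/(2\sinh(\varepsilon/2))$. For every $\lambda>0$ there are inputs on which*
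$$\Pr\big[\,|\Pi-\mathrm{SUM}|>\lambda\sigma_k\,\big]\ge2\Phi(-\lambda)-o(1),$$
*where $\Phi$ is the standard normal distribution function.*

For $\varepsilon\le1$ we have $\sigma_k\ge0.95\sqrt k/\varepsilon$. Part 2 therefore gives error $\Omega(\sqrt n/\varepsilon)$ for every message budget up to $(\frac12-\Omega(1))n(t+1)$, with no loss in the number of rounds. As an instance of Part 1, for $k\to\infty$ the majority of the lonely bits cannot be computed with probability above $\frac12+\frac1\pi\arcsin\tanh(\varepsilon/2)+o(1)$.

We complement the theorem in three ways.

- Its tradeoff between messages and error is attained, including the constants, for $t\to\infty$ with $t=o(n)$ (Section 3.2).
- Its assumption is necessary. A constant advantage over randomized response on any one noise-stable task implies key agreement, which in turn gives error $O(1/\varepsilon)$ for the sum (Corollary 5.2).
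- It holds with no assumption when the parties share a random oracle and coalitions are limited only in their number of queries (Theorem 6.1). Protocols that make no queries are those of [BNO11].

We do not obtain sharp computational bounds for vanishing $\varepsilon$, and we do not know whether noise stability can be dropped. The key-agreement protocol that we construct is non-uniform.

### 1.3 Techniques

We replace conditional expectation by orthogonal projection onto the efficiently computable functions of a view. If key agreement does not exist, then one party to a two-party protocol predicts the other's data no better than an eavesdropper does. This serves as our substitute for conditional independence.

The substitute holds only to constant precision, and each use of it may increase circuit sizes polynomially. A hybrid argument over the $k$ parties would need $k$ uses at precision $1/k$, so it is not available.

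Instead, we test the protocol with polynomials of constant degree. We partition the parties into a constant number of blocks and reveal their inputs one block at a time. Splitting a block at random between two players reduces the projection of a sum over the block to the projection of the vector of its summands. In this way a whole block is handled with a constant number of two-party arguments.

The outcome is that the formal inverse of randomized response, applied to the output distribution, is nonnegative on squares of low-degree polynomials. Hypercontractivity extends this to all bounded nonnegative noise-stable functions, and Part 1 follows. Part 2 is Part 1 applied to a suitable task.

### 1.4 Related Work

Chan, Shi, and Song [CSS12] proved an $\Omega(\sqrt n)$ bound for sparse networks and for the local model, for any number of rounds and also for approximate privacy. Kairouz, Oh, and Viswanath [KOV14] proved that randomized response is optimal for every task on one-bit inputs when messages are broadcast. The case of Theorem 1.1 with pure, information-theoretic privacy follows from their work and the reduction in [BNO11, Lemma 5.1], and we do not claim that case as new.

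Computational differential privacy was defined in [BNO11, MPRV09], and Vadhan [Vad17] asked which assumptions are needed to benefit from it. The closest results concern particular two-party functions. Accurate protocols for XOR imply key agreement [HNOSS20] and even oblivious transfer [GKMPS16, HMSS19]. Haitner, Mazor, Silbak, and Tsfadia [HMST22] derive key agreement from inner-product protocols whose error is a small enough multiple of $\sqrt n$. They also split the coordinates at random, and they ask for a characterization that covers more functionalities. Random oracles are known not to help for the two-party inner product [HOZ13].

The scalar case of our Lemma 4.2 is a version of the dichotomy of Haitner, Nissim, Omri, Shaltiel, and Silbak [HNOSS20]. The idea of building key agreement from a nearly optimal efficient predictor is theirs. Our contribution is the passage from that two-party statement to exact optimality for polynomially many parties, general tasks, and coalitions that see only part of the transcript.

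### 1.5 Organization

Section 2 contains definitions and the results that we quote. Section 3 describes protocols that match the bound or, given key agreement, break it. Section 4 proves the lowerbound in the local model, and Section 5 transfers it to the distributed model. Section 6 treats random oracles.

## 2 Preliminaries

**Notation.** All objects are sequences indexed by $\kappa$, which ranges over an arbitrary infinite set of integers. We usually omit the index. *Efficient* means computable by polynomial-size circuits. Real numbers and probabilities are handled with exponentially small rounding errors, which we ignore.

We identify the input bits $1,0$ with the signs $+1,-1$, and $\mathrm{SUM}$ counts the ones. The Euclidean norm is $|\cdot|$, and $\varphi$ is the standard normal density. Throughout,

$$\theta=\tanh(\varepsilon/2),\qquad\text{so that}\qquad e^\varepsilon=\frac{1+\theta}{1-\theta}.$$

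### 2.1 Differentially Private Protocols

The view $\mathrm{View}_T$ of a coalition $T$ consists of its inputs, its coins, and the messages it receives.

**Definition 2.1.** A protocol is *computationally $(t,\varepsilon)$-differentially private* if for every efficient $D$ there is $\delta=o(1)$ with the following property. For every $T$ with $|T|\le t$, and all inputs $x,x'$ that differ in one entry outside $T$,

$$\Pr[D(\mathrm{View}_T(x))=1]\le e^\varepsilon\Pr[D(\mathrm{View}_T(x'))=1]+\delta.$$

In the local model this is required only of the curator's view.

The usual definition asks for negligible $\delta$. Our lowerbounds need only $\delta=o(1)$.

**Claim 2.2.** *Let $x_i$ be a uniform sign, independent of the other inputs. Let $V$ be efficiently computable from the view of a coalition $T\not\ni i$ against which privacy holds. Then every efficient $g$ with values in $[-1,1]$ satisfies*

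$$\mathbb E[x_i\,g(V)]\le\theta\,\mathbb E|g(V)|+o(1).$$

**Proof.** First let $g\ge0$, and put $a_\pm=\mathbb E[g(V)\mid x_i=\pm1]$. The distinguisher that accepts with probability $g(V)$ shows that $a_\pm\le e^\varepsilon a_\mp+o(1)$. Hence $|a_+-a_-|\le\theta(a_++a_-)+o(1)$. For general $g$, apply this to its positive and negative parts. ∎

### 2.2 Key Agreement

Consider an efficient two-party protocol without inputs in which Alice and Bob each output a bit. It is an *infinitely-often key agreement* if the following holds on some infinite set of $\kappa$. The bits differ with negligible probability, and every efficient eavesdropper has negligible advantage in guessing Alice's bit from the transcript.

**Theorem 2.3** (Holenstein [Hol06]; see also [HNOSS20]). *Let $a,s>0$ be constants with $s<a^2/10$. Suppose that, on an infinite set of $\kappa$, the outputs agree with probability at least $\frac12+a$. Suppose also that every efficient eavesdropper guesses Alice's bit with probability at most $\frac12+s$ for all large $\kappa$ in this set. Then infinitely-often key agreement exists.*

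The construction and its reduction are black-box and work separately for each $\kappa$. They therefore apply to circuits and to any set of security parameters.

### 2.3 Noise-Stable Tasks

The facts in this subsection are standard; see [OD14]. Write $f:\{\pm1\}^L\to\mathbb R$ as $\sum_S\hat f(S)\chi_S$, where $\chi_S=\prod_{i\in S}x_i$. Norms $\|f\|_p$ refer to the uniform measure. Define

$$T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S,\qquad \partial_Sf=\sum_{R\supseteq S}\hat f(R)\chi_{R\setminus S},\qquad \mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2.$$

For $0<\rho<1$ we have $T_\rho f(x)=\mathbb E f(x')$, where the *$\rho$-correlated copy* $x'$ is obtained by flipping each entry of $x$ independently with probability $(1-\rho)/2$.

The hypercontractive inequality states that $\|T_\rho f\|_p\le\|f\|_2$ for $p=1+\rho^{-2}$. It implies that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and $\deg f\le d$. By the triangle inequality, any family of polynomials $f_j$ of degree at most $d$ then satisfies

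$$\mathbb E\Big(\sum_jf_j^2\Big)^2\le9^d\Big(\sum_j\|f_j\|_2^2\Big)^2.\tag{1}$$

**Definition 2.4** ([BKS99]). A uniformly bounded sequence of functions $f$ is *noise stable* if

$$\lim_{\rho\to1}\ \limsup_\kappa\ \mathbb E(f(x)-f(x'))^2=0,$$

where $x$ is uniform and $x'$ is a $\rho$-correlated copy.

The expectation equals $2\sum_S(1-\rho^{|S|})\hat f(S)^2$. Thus an equivalent condition is that $\limsup_\kappa\sum_{|S|>d}\hat f(S)^2\to0$ as $d\to\infty$. In particular, $T_\theta f$ is noise stable for every bounded $f$. A fixed continuous function of finitely many noise-stable sequences is noise stable, by uniform continuity.

**Definition 2.5.** A *noise-stable task* consists of a finite set $\mathcal O$, independent of $\kappa$, and noise-stable utilities $U_y$ for $y\in\mathcal O$. The utilities need not be efficient. We put

$$\mathrm{opt}_\varepsilon(U)=\mathbb E_z\max_{y\in\mathcal O}\,(T_\theta U_y)(z),$$

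where $z$ is uniform.

## 3 Motivating Examples

The protocols in this section use known ingredients: random masks [CK93], distributed noise [DKMMN06, BBGN20, GKMW24], and masks derived from pairwise keys [AC11, BIK+17].

### 3.1 Randomized Response

Each of $k$ parties announces its entry of a $\theta$-correlated copy $z$ of $x$. This is $\varepsilon$-differentially private against any coalition. For uniform $x$ we have $\mathbb E[U_y(x)\mid z]=T_\theta U_y(z)$, so the best decision rule has expected utility $\mathrm{opt}_\varepsilon(U)$.

The estimate $(k+\theta^{-1}\sum_iz_i)/2$ of the sum is unbiased, with variance $k(\theta^{-2}-1)/4=\sigma_k^2$. By the Berry–Esseen theorem, its error exceeds $\lambda\sigma_k$ with probability $2\Phi(-\lambda)+o(1)$, uniformly over inputs.

### 3.2 Binary Sum with a Given Number of Messages

Let $G$ be a graph on some of the parties, with minimum degree at least $t+h-1$. These parties sum their inputs as follows, working modulo a large power of two.

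1. Party $i$ samples $\xi_i$, a difference of two independent negative binomial variables of shape $1/h$. The parameter is chosen so that any $h$ of the $\xi_i$ add up to a discrete Laplace variable, with $\Pr[j]\propto e^{-\varepsilon|j|}$.
2. On every edge, one endpoint sends the other a uniform mask. The sender will add it and the receiver will subtract it.
3. Each party reports to the designated party the sum of its $0/1$ input, its noise, and its signed masks. The designated party adds up the reports.

To see privacy, fix the coins of a coalition $T$ and the masks on edges that touch $T$. On each component of $G-T$, the reports are uniform subject to their total. This total is a known shift of the sum of the inputs and noise in the component. Every component has at least $h$ parties, so the protocol is $(t,\varepsilon)$-differentially private. The total noise has variance at most $2n/(h\varepsilon^2)$.

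Now fix $0<\alpha<1$, let $t\to\infty$ with $t\le\alpha n/2$, and take $h=\lceil\sqrt t\rceil$. Run this protocol on a circulant graph with $\lceil\alpha n\rceil$ vertices and degree $t+h-1$ or $t+h$. Let the other parties use randomized response.

This takes $(\alpha+o(1))n(t+1)/2$ messages. The masked part has variance $o(n)$, so the error is asymptotically normal with standard deviation $\sigma_{(1-\alpha)n}$. At this budget Theorem 1.1(2) applies with $k\ge(1-\alpha-o(1))n$, and the two bounds match.

### 3.3 Binary Sum from Key Agreement

Take $t=\lfloor n/2\rfloor$, $h=n-t$, and the complete graph $G$. Generate each mask by key agreement, relaying all messages through the designated party. A hybrid argument replaces the masks of honest pairs by uniform ones. Hence the protocol is computationally private on the set of $\kappa$ where the key agreement is secure.

The error is $O(1/\varepsilon)$ with probability $0.99$, although the network is a star. If the key agreement has $R$ rounds, bundling parallel messages gives $O(Rn)$ messages. This is $o(nt)$ when $n$ is a large enough polynomial in $\kappa$.

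## 4 Lowerbounds for Noise-Stable Tasks in the Local Model

In Sections 4 and 5 we assume, unless stated otherwise, that infinitely-often key agreement does not exist. The input $x=(x_i)_{i\in L}$ is uniform, and all other inputs are fixed.

Fix a nonprincipal ultrafilter on the set of security parameters, and let $\lim$ denote the limit along it. To prove $a\le b+o(1)$ for bounded sequences, it suffices to prove $\lim a\le\lim b$ for every such ultrafilter.

**Main steps of the proof.** Section 4.1 develops efficient conditional expectation. In Section 4.2 the parties release extra information, so that each bit is as predictable as under randomized response. Section 4.3 proves the inequality for squares of polynomials, and Section 4.4 derives the bound on utility.

### 4.1 Efficient Conditional Expectation

A *vector* is a sequence of random vectors $X$, of polynomial dimension, with $\mathbb E|X|^2=O(1)$. Put

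$$\langle X,X'\rangle=\lim\mathbb E[X\cdot X'],\qquad\|X\|^2=\langle X,X\rangle.$$

After identifying vectors at distance zero, the vectors with a given sequence of dimensions form a Hilbert space, the ultraproduct of the underlying $L^2$ spaces.

For a sequence $V$ of random strings, let $H(V)$ be the closure of the space of vectors $g(V)$, where $g$ is efficient and deterministic and $|g|=O(1)$. Let $\mathsf P_V$ be the orthogonal projection onto $H(V)$. We use the same symbols in every dimension.

We repeatedly use the following criterion. If $\mathbb E|X|^4=O(1)$ and $\mathbb E|X-g(V)|^2\to0$ for some efficient $g$, then $X\in H(V)$. To see this, project $g$ onto a ball of large constant radius. Such a $g$ exists whenever $X$ is the expectation, over its coins, of an efficient and polynomially bounded randomized function of $V$: average polynomially many runs and hardwire the best coins.

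**Lemma 4.1.**

1. *If $M$ is a matrix, efficiently computable from $V$, with operator norm $O(1)$, then $\mathsf P_V(MX)=M\mathsf P_VX$.*
2. *Let $X=(X_i)_i$ consist of blocks of equal dimension. Enlarge the probability space by fresh uniform signs $s=(s_i)_i$, and write $s*X=\sum_is_iX_i$. Then*
$$\|s*X\|=\|X\|,\qquad\mathsf P_{V,s}X=\mathsf P_VX,\qquad\mathsf P_{V,s}(s*X)=s*\mathsf P_VX.$$

**Proof.** Both $M$ and its transpose map $H(V)$ into $H(V)$, which gives Part 1.

In Part 2, the first identity follows by averaging over $s$. If $g(V)$ is bounded and efficient, then $s*g(V)$ has bounded fourth moment by (1). Hence $s*H(V)\subseteq H(V,s)$.

It remains to show that $Z=X-\mathsf P_VX$ and $s*Z$ are orthogonal to every bounded efficient $h(V,s)$ of the appropriate dimension. We have

$$\langle Z,h\rangle=\langle Z,\mathbb E_sh\rangle,\qquad\langle s*Z,h\rangle=\big\langle Z,(\mathbb E_s[s_ih])_i\big\rangle.$$

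The vectors $\mathbb E_sh$ and $(\mathbb E_s[s_ih])_i$ are bounded, the second by Bessel's inequality. By the criterion they lie in $H(V)$, so both inner products vanish. ∎

The next lemma is the only place where the assumption on key agreement is used.

**Lemma 4.2.** *Let $V$ be the transcript of an efficient two-party protocol without inputs. Let $V_A$ and $V_B$ be efficiently computable by Alice and Bob respectively, and let each of them include $V$. Then $\mathsf P_{V_B}X=\mathsf P_VX$ for every $X\in H(V_A)$.*

**Proof.** We begin with dimension one. By linearity and continuity, it suffices to show that $\langle a-\mathsf P_Va,b\rangle=0$ for efficient $a(V_A)$ and $b(V_B)$ with values in $[-1,1]$. Suppose otherwise. After changing the sign of $b$ if necessary, this inner product is some $\gamma\in(0,1]$.

Fix $0<\eta<\gamma^2/640$, and choose an efficient $g(V)$ with $\|g-\mathsf P_Va\|\le\eta$. We may assume that $|g|\le1$. Indeed, clipping $g$ does not increase $\|a-g\|$, so by Pythagoras it does not increase $\|\mathsf P_Va-g\|$.

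Let Alice output a random sign with mean $(a-g)/2$, and let Bob output a random sign with mean $b$. In the limit, they agree with probability

$$\tfrac12+\tfrac14\langle a-g,b\rangle\ge\tfrac12+\tfrac14(\gamma-\eta)>\tfrac12+\tfrac\gamma8.$$

In the limit, an efficient guess $e(V)\in\{\pm1\}$ equals Alice's sign with probability

$$\tfrac12+\tfrac14\langle\mathsf P_Va-g,e\rangle\le\tfrac12+\tfrac\eta4.$$

For each $j$, apply this to the best guessing circuits of size $\kappa^j$. Consider the set of $\kappa$ at which agreement is at least $\frac12+\frac\gamma8$ and no such circuit succeeds with probability above $\frac12+\eta$. This set belongs to the ultrafilter, so it is infinite. Choose $\kappa_j$ from it, with $\kappa_1<\kappa_2<\cdots$. Theorem 2.3, applied on $\{\kappa_j\}$, gives infinitely-often key agreement, a contradiction.

For general dimension, let Alice append to the transcript fresh signs $s$, one for each coordinate of $X$. Then $s*X$ is a scalar in $H(V_A,s)$. By Lemma 4.1 and the scalar case,

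$$s*\mathsf P_{V_B}X=\mathsf P_{V_B,s}(s*X)=\mathsf P_{V,s}(s*X)=s*\mathsf P_VX.$$

The map $X\mapsto s*X$ is an isometry, so the lemma follows. ∎

Call $V$ a *board* if it is the complete transcript of an efficient protocol in which the parties publish every message. The list of all messages of $\Pi$, together with its output, is a board. A board remains one if we add public coins, or let parties append efficient randomized functions of the board and their own inputs.

**Corollary 4.3.** *Let $V$ be a board. Let $A,B\subseteq L$ be disjoint sets that are fixed, or efficiently determined by public coins tossed at the start. Then $\mathsf P_{V,x_B}X=\mathsf P_VX$ for every $X\in H(V,x_A)$.*

**Proof.** Alice announces the public coins. Bob plays the parties in $B$, and Alice plays all the others. Each samples the inputs of the parties they play and announces every message that those parties send. Now apply Lemma 4.2. ∎

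**Definition 4.4.** We say that $V$ *hides* a random sign $u$ if $\langle u,g\rangle\le\theta\lim\mathbb E|g|$ for every bounded efficient scalar $g=g(V)$.

**Lemma 4.5.** *$V$ hides $u$ if and only if $\mathsf P_Vu$ can be approximated arbitrarily well by efficient functions of $V$ with values in $[-\theta,\theta]$.*

**Proof.** The "if" direction follows from $\langle u,g\rangle=\langle\mathsf P_Vu,g\rangle$.

For the converse, take a bounded efficient $\mu'$ with $\|\mu'-\mathsf P_Vu\|\le\eta$. Let $\mu$ be $\mu'$ clipped to $[-\theta,\theta]$, and let $g=\mu'-\mu$. Pointwise, $\mu'g=\theta|g|+g^2$. Therefore

$$\theta\lim\mathbb E|g|+\|g\|^2=\langle\mu',g\rangle\le\langle u,g\rangle+\eta\|g\|\le\theta\lim\mathbb E|g|+\eta\|g\|.$$

So $\|g\|\le\eta$, and $\|\mu-\mathsf P_Vu\|\le2\eta$. ∎

### 4.2 Using Up the Privacy Budget

Let $c$ be the board consisting of all messages of $\Pi$ and its output. In the rest of Section 4 we use privacy only through the following property:

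$$c\text{ hides }x_i\text{ for every sequence of indices }i=i(\kappa)\in L.\tag{H}$$

In the local model the curator can compute $c$, so (H) holds by Claim 2.2.

**Lemma 4.6.** *Assume (H). For every probability vector $(w_i)_{i\in L}$ and every constant $\eta>0$, the parties can append signs $z=(z_i)_{i\in L}$ so that $(c,z)$ is a board with the following property. For every efficient family $g_i=g(i,c,z,x_{-i})$ with values in $[-1,1]$,*

$$\lim\sum_iw_i\,\mathbb E[(x_i-\theta z_i)g_i]\le\eta.\tag{2}$$

**Proof.** Draw $i$ from $w$ as a public coin. The pair $(i,c)$ hides $x_i$, because for any test we can hardwire the worst index and apply (H). By Lemma 4.5 there is an efficient $\mu_i=\mu(i,c)\in[-\theta,\theta]$ within distance $\eta$ of $\mathsf P_{i,c}x_i$. By Corollary 4.3, $\mathsf P_{i,c}x_i=\mathsf P_{i,c,x_{-i}}x_i$. Hence

$$\langle x_i-\mu_i,h\rangle\le\eta\|h\|\qquad\text{for all }h\in H(i,c,x_{-i}).\tag{3}$$

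Now let every party $j\in L$ independently publish a sign $z_j$ with

$$\Pr[z_j=\zeta\mid c,x]=\frac{1+\zeta\mu_j/\theta}{2}\cdot\frac{1+\theta\zeta x_j}{1+\mu_jx_j}\qquad(\zeta=\pm1).$$

These two numbers are nonnegative and sum to one. We have the identities

$$(1+\theta\zeta x_i)(x_i-\theta\zeta)=(1-\theta^2)x_i,\qquad\frac{x_i}{1+\mu_ix_i}=\frac{x_i-\mu_i}{1-\mu_i^2}.$$

They give

$$\mathbb E[(x_i-\theta z_i)g_i\mid i,c,x]=(x_i-\mu_i)\,h,\qquad\text{where}\quad h=\frac{1-\theta^2}{1-\mu_i^2}\,\mathbb E'[g_i].$$

Here $\mathbb E'$ samples $z_{-i}$ as prescribed, and samples $z_i$ independently with mean $\mu_i/\theta$. This experiment is efficient given $(i,c,x_{-i})$, and $|h|\le1$. So $h\in H(i,c,x_{-i})$, and (3) implies (2). ∎

The lemma does not say that $z$ is distributed as randomized response. It controls the coordinates only on average, and its small errors could add up in a statistic of all $k$ bits. The next subsection deals with this.

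### 4.3 The Main Lemma

Let $\mathcal A$ be the set of sequences of polynomials in $x$ with bounded degree and bounded $\|\cdot\|_2$ norm. These are efficient, since their coefficients can be hardwired. The set $\mathcal A$ is closed under $T_\theta^{-1}=T_{1/\theta}$ and, by hypercontractivity, under products.

**Lemma 4.7.** *Assume (H), and let $W=W(c)\in\{0,1\}$ be efficient. For every $r\in\mathcal A$,*

$$\lim\mathbb E\big[W\cdot T_\theta^{-1}(r^2)(x)\big]\ge0.$$

**Proof.** Let $d$ bound the degree of $r$.

**First step: partitioning the parties.** Fix a constant $N$. In a random partition of $L$ into blocks $A_1,\dots,A_N$, a given set of size at most $d$ meets some block twice with probability at most $d^2/N$. Let $r'$ be obtained from $r$ by deleting all monomials that meet some block twice. For some partition, $\|r-r'\|_2\le d\|r\|_2/\sqrt N$. By hypercontractivity,

$$\|T_\theta^{-1}(r^2-r'^2)\|_2\le\theta^{-2d}\|r-r'\|_4\,\|r+r'\|_4=O(N^{-1/2}).$$

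Since $N$ is arbitrary, it suffices to prove the lemma for $r'$. So we fix $N$ and the partition, and assume that every monomial of $r$ has at most one variable in each block.

Put $q=T_\theta^{-1}r$. Let $w$ be the probability vector with $w_i$ proportional to $1/k+\mathrm{Inf}_i(q)$. Since $\sum_i\mathrm{Inf}_i(q)\le d\|q\|_2^2$, we have $\mathrm{Inf}_i(q)=O(w_i)$ and $w_i=\Omega(1/k)$.

Fix $0<\eta<1$, and append the signs $z$ of Lemma 4.6. Implicit constants below may depend on $d$, $N$, $\theta$, and the bound on $\|q\|_2$, but not on $\eta$. Define the boards and projections

$$V_j=(c,z,x_{A_1},\dots,x_{A_j}),\qquad\mathsf P_j=\mathsf P_{V_j}\qquad(0\le j\le N).$$

For $J\subseteq[N]$, define the vector

$$Q_J=\big(W\,\partial_Sq(x)\big)_S,$$

where $S$ ranges over the sets consisting of exactly one element from each block $A_j$ with $j\in J$. A monomial of $q$ contains at most one such $S$. Hence $\mathbb E|Q_J|^4=O(1)$, by (1).

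**Second step: revealing one block.** We show that for $j\notin J$,

$$\|\mathsf P_{j-1}Q_J\|^2=\|\mathsf P_jQ_J\|^2-(1-\theta^2)\,\|\mathsf P_jQ_{J\cup\{j\}}\|^2\pm O(\eta^{1/4}).\tag{4}$$

Write $A=A_j$, $V=V_{j-1}$, and $\mathsf D=\mathsf P_{V,x_A}-\mathsf P_V$. Since $q$ is affine in $x_A$, we can write

$$Q_J=b_0+\sum_{i\in A}x_ib_i,\qquad b=(b_i)_{i\in A}=Q_{J\cup\{j\}},$$

where $b_0$ and $b$ are efficient functions of $(c,x_{L\setminus A})$. By (1), the vectors $b_0$ and $b$, and all partial sums of $\sum_ix_ib_i$, have uniformly bounded fourth moments. Moreover,

$$\mathbb E|b_i|^4\le9^d\,\mathrm{Inf}_i(q)^2=O(w_i^2).\tag{5}$$

Corollary 4.3 gives $\mathsf Db_0=0$ and $\mathsf Db=0$. Put $X=(x_ib_i)_{i\in A}$ and $Y=\sum_{i\in A}x_ib_i$. Then

$$\|\mathsf P_jQ_J\|^2-\|\mathsf P_{j-1}Q_J\|^2=\|\mathsf DQ_J\|^2=\|\mathsf DY\|^2.$$

Thus (4) follows from the next two claims.

**Claim 4.8.** $\|\mathsf DY\|=\|\mathsf DX\|$.

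*Proof.* Add fresh public signs $(s_i)_{i\in A}$, which we may regard as tossed at the start. Define

$$A_\pm=\{i\in A:s_i=\pm1\},\qquad Y_\pm=\sum_{i\in A_\pm}x_ib_i,\qquad\mathsf D'=\mathsf P_{V,s,x_A}-\mathsf P_{V,s}.$$

The vector $Y_+$ is an efficient function of the board $(V,s,x_{A_+})$ and of $x_{L\setminus A}$. Apply Corollary 4.3 to this board and the sets $L\setminus A$ and $A_-$. It gives $\mathsf P_{V,s,x_A}Y_+=\mathsf P_{V,s,x_{A_+}}Y_+$. Hence $\mathsf D'Y_+\in H(V,s,x_{A_+})$. In the same way, $\mathsf D'Y_-\in H(V,s,x_{A_-})$.

Now apply the corollary to the board $(V,s)$ and the sets $A_+$ and $A_-$. It gives

$$\mathsf P_{V,s,x_{A_-}}\mathsf D'Y_+=\mathsf P_{V,s}\mathsf D'Y_+=0.$$

So $\mathsf D'Y_+$ and $\mathsf D'Y_-$ are orthogonal. Since $Y_+-Y_-=s*X$, Lemma 4.1(2) yields

$$\|\mathsf DY\|=\|\mathsf D'(Y_++Y_-)\|=\|\mathsf D'(Y_+-Y_-)\|=\|s*\mathsf DX\|=\|\mathsf DX\|.\qquad\square$$

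**Claim 4.9.** $\|\mathsf DX\|^2=(1-\theta^2)\|\mathsf P_jb\|^2\pm O(\eta^{1/4})$.

*Proof.* Let $\beta=\mathsf P_{V,x_A}b=\mathsf P_Vb$, and let $Z=((x_i-\theta z_i)b_i)_{i\in A}$. By Lemma 4.1(1),

$$\mathsf P_{V,x_A}X=(x_i\beta_i)_i,\qquad\mathsf P_VX=(\theta z_i\beta_i)_i+\mathsf P_VZ.$$

The vectors $(x_i\beta_i)_i$ and $(\theta z_i\beta_i)_i$ have norms $\|\beta\|$ and $\theta\|\beta\|$. Since $\|\mathsf DX\|^2=\|\mathsf P_{V,x_A}X\|^2-\|\mathsf P_VX\|^2$, it suffices to show that $\|\mathsf P_VZ\|=O(\eta^{1/4})$.

Let $h=(h_i)_{i\in A}$ be a bounded efficient function of $V$ with $\|h\|\le1$. Put $g_i=(b_i\cdot h_i)/w_i$ for $i\in A$, and $g_i=0$ otherwise. This is an efficient family of functions of $(c,z,x_{-i})$, and

$$\langle Z,h\rangle=\lim\sum_iw_i\,\mathbb E[(x_i-\theta z_i)g_i].$$

By Young's inequality, $w_i|g_i|^{4/3}\le|b_i|^4/(3w_i)+2|h_i|^2/3$ for $i\in A$. Together with (5), this gives $\lim\sum_iw_i\mathbb E|g_i|^{4/3}=O(1)$.

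Clip each $g_i$ to $[-M,M]$. By (2), the clipped parts contribute at most $\eta M$. The remainders are at most $M^{-1/3}|g_i|^{4/3}$ in absolute value, so they contribute $O(M^{-1/3})$. Taking $M=\eta^{-3/4}$ gives $\langle Z,h\rangle=O(\eta^{1/4})$, uniformly in $h$. $\square$

**Third step: revealing all blocks.** Start from $\|\mathsf P_0Q_\emptyset\|^2\ge0$, and apply (4) to every term for $j=1,\dots,N$ in turn. This uses (4) fewer than $2^N$ times. Since $Q_J\in H(V_N)$, we obtain

$$-O(\eta^{1/4})\le\sum_{J\subseteq[N]}(\theta^2-1)^{|J|}\|Q_J\|^2=\lim\mathbb E\Big[W\sum_{S\subseteq L}(\theta^2-1)^{|S|}(\partial_Sq)^2\Big].$$

The equality holds because $W^2=W$ and because $\partial_Sq=0$ when $S$ meets a block twice. The right side does not depend on $\eta$, so it is nonnegative.

Finally, for any two monomials,

$$\sum_S(\theta^2-1)^{|S|}\,\partial_S\chi_R\;\partial_S\chi_{R'}=\theta^{2|R\cap R'|}\chi_{R\triangle R'}=T_\theta^{-1}\big(T_\theta\chi_R\cdot T_\theta\chi_{R'}\big).$$

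By bilinearity, $\sum_S(\theta^2-1)^{|S|}(\partial_Sq)^2=T_\theta^{-1}((T_\theta q)^2)=T_\theta^{-1}(r^2)$. This proves the lemma. ∎

### 4.4 Completing the Lowerbound in the Local Model

**Theorem 4.10.** *Let $\Pi$ satisfy (H); for example, let it be an efficient, computationally $\varepsilon$-differentially private local protocol. For every noise-stable task,*

$$\lim\mathbb E[U_{\Pi(x)}(x)]\le\lim\mathrm{opt}_\varepsilon(U).$$

**Proof.** Let $\mathcal S$ be the closure of $\mathcal A$ in the norm $\|\cdot\|$. It contains every noise-stable sequence. Let $W_y$ be the indicator that the output is $y$. For $r,r'\in\mathcal A$ define

$$\Lambda_y(r)=\lim\mathbb E[W_y\cdot T_\theta^{-1}r],\qquad B_y(r,r')=\Lambda_y(rr').$$

We have

$$\sum_y\Lambda_y(r)=\lim\mathbb E\,r,\qquad\Lambda_y(T_\theta r)=\lim\mathbb E[W_y\,r].\tag{6}$$

Lemma 4.7 and the first identity give $0\le B_y(r,r)\le\|r\|^2$. Hence $B_y$ extends to a continuous positive semidefinite form on $\mathcal S$. The functional $\Lambda_y=B_y(\cdot,1)$ extends with it, and (6) holds on $\mathcal S$ by continuity.

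We next show that

$$\Lambda_y(f^2)\ge0\qquad\text{for every noise-stable }f.\tag{7}$$

Choose $r_1,r_2,\ldots\in\mathcal A$ converging to $f$. Fix $0<\rho<1$, and let $p=1+\rho^{-2}>2$. By hypercontractivity, $\|T_\rho(r_j-f)\|_p\le\|r_j-f\|_2$. Every moment of a fixed $r\in\mathcal A$ is bounded, so Hölder's inequality gives $r\,T_\rho r_j\to r\,T_\rho f$ in $\|\cdot\|$. Therefore $r\,T_\rho f\in\mathcal S$, and

$$\Lambda_y(r\,T_\rho f)=B_y(r,T_\rho f).$$

Now take $r=r_j$ and let $j\to\infty$. Since $T_\rho f$ is bounded, we get $f\,T_\rho f\in\mathcal S$ and $\Lambda_y(f\,T_\rho f)=B_y(f,T_\rho f)$. As $\rho\to1$ we have $T_\rho f\to f$, by noise stability. Since $f$ is bounded, it follows that $\Lambda_y(f^2)=B_y(f,f)\ge0$. This proves (7).

Let $F=\max_yT_\theta U_y$. Both $F$ and $\sqrt{F-T_\theta U_y}$ are noise stable, so (7) gives $\Lambda_y(T_\theta U_y)\le\Lambda_y(F)$. By (6),

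$$\lim\mathbb E[U_{\Pi(x)}(x)]=\sum_y\Lambda_y(T_\theta U_y)\le\sum_y\Lambda_y(F)=\lim\mathbb E\,F=\lim\mathrm{opt}_\varepsilon(U).\qquad∎$$

## 5 Lowerbounds in the Distributed Model

### 5.1 From Coalitions to the Full Transcript

The neighbors of a lonely party see all of its messages. An unbounded coalition could sample the rest of the transcript from what it sees, which is why the reduction to the local model in [BNO11] works. An efficient coalition may be unable to do so. We use Lemma 4.2 in place of this sampling.

**Lemma 5.1.** *Every efficient, fixed-communication, computationally $(t,\varepsilon)$-differentially private protocol satisfies (H).*

**Proof.** Fix a sequence $i\in L$, and let $c_i$ consist of the messages that party $i$ sends and receives. Its at most $t$ neighbors can compute $c_i$ from their view. By Claim 2.2, $c_i$ hides $x_i$.

Let Alice play party $i$. Let Bob play all other parties, keeping the messages among them to himself. The transcript of this two-party protocol is $c_i$. Bob knows all of $c$, including the output, because $i$ is not the designated party. Lemma 4.2 gives $\mathsf P_cx_i=\mathsf P_{c_i}x_i$.

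By Lemma 4.5, this projection is approximated arbitrarily well by efficient functions of $c_i$ with values in $[-\theta,\theta]$. These are also efficient functions of $c$. The other direction of Lemma 4.5 shows that $c$ hides $x_i$. ∎

**Proof of Theorem 1.1(1).** Lemma 5.1 and Theorem 4.10 give the required inequality along every nonprincipal ultrafilter. ∎

### 5.2 Binary Sum

**Proof of Theorem 1.1(2).** Set the input bits outside $L$ to zero. Put

$$\bar x=\frac1{\sqrt k}\sum_{i\in L}x_i,\qquad\nu=\frac{\sqrt{1-\theta^2}}{\theta}=\frac1{\sinh(\varepsilon/2)}.$$

Since $\mathrm{SUM}=(k+\sqrt k\,\bar x)/2$, estimating the sum within $\lambda\sigma_k$ is the same as estimating $\bar x$ within $\lambda\nu$. Suppose that, for infinitely many $\kappa$, the protocol does so with probability at least a constant $p$ on every input. Restrict attention to these $\kappa$. We must show that $p\le1-2\Phi(-\lambda)$.

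Fix $M>0$ and $\lambda'>\lambda$. Round the estimate of $\bar x$ to the nearest point of a finite grid $\mathcal O$ that has mesh $(\lambda'-\lambda)\nu$ and covers $[-M-\lambda\nu,M+\lambda\nu]$. Define $U_y(x)=u_y(\bar x)$, where

$$u_y(s)=\frac{\mathbf 1\big[\,|s|\le M,\ |s-y|\le\lambda'\nu\,\big]}{\varphi(s)}.$$

Each $u_y$ is bounded and has bounded variation. By the two-dimensional central limit theorem, $\mathbb E(U_y(x)-U_y(x'))^2$ converges to the same expression for $u_y$ and two $\rho$-correlated standard normal variables. That expression tends to zero as $\rho\to1$, so the task is noise stable.

The expected utility of the rounded protocol is at least

$$p\;\mathbb E\big[\mathbf 1[|\bar x|\le M]/\varphi(\bar x)\big]=2Mp-o(1).$$

We now bound $\mathrm{opt}_\varepsilon(U)$. Let $\bar z=k^{-1/2}\sum_iz_i$. For a $\theta$-correlated copy $x$ of $z$, the variable $\bar x$ is a sum of independent terms, with mean $\theta\bar z$ and variance $1-\theta^2$. By the Berry–Esseen theorem, uniformly in $z$,

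$$T_\theta U_y(z)=\mathbb E\,u_y\big(\theta\bar z+\sqrt{1-\theta^2}\,G\big)+o(1),$$

where $G$ is standard normal. The main term is a bounded continuous function of $\bar z$, and $\bar z$ is asymptotically standard normal.

In the limiting Gaussian pair $(\bar x,\bar z)$, the conditional law of $v=\bar z/\theta$ given $\bar x=s$ is $N(s,\nu^2)$. Hence $\mathrm{opt}_\varepsilon(U)$ converges to

$$\int_{\mathbb R}\ \max_y\int_{|s|\le M,\ |s-y|\le\lambda'\nu}\frac1\nu\,\varphi\Big(\frac{v-s}\nu\Big)\,ds\;dv.$$

For $|v|\le M$, the inner integral is at most $1-2\Phi(-\lambda')$. For $|v|>M$ it is at most $\Phi(-(|v|-M)/\nu)$, so these $v$ contribute at most $2\nu/\sqrt{2\pi}\le\nu$ in total. Part 1 now gives

$$2Mp\le2M\big(1-2\Phi(-\lambda')\big)+\nu.$$

Divide by $2M$, let $M\to\infty$, and then let $\lambda'\to\lambda$. ∎

The following statement makes no assumption.

**Corollary 5.2.** *Consider efficient, fixed-communication protocols that send at most $n(t+1)/4$ messages and are computationally $(t,\varepsilon)$-differentially private on an infinite set of security parameters. The following are equivalent.*

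1. *Infinitely-often key agreement exists.*
2. *Some such protocol, with $n\to\infty$ and $t=\lfloor n/2\rfloor$, computes the sum within $O(1/\varepsilon)$ with probability $0.99$ on that set.*
3. *Some such protocol exceeds $\mathrm{opt}_\varepsilon(U)$ by a positive constant on that set, for some noise-stable task $U$.*

**Proof.** Section 3.3 shows that (1) implies (2). A protocol as in (2) has $k\ge n/2-1$ and error $o(\sigma_k)$. The preceding proof, with small $\lambda'$ and large $M$, turns it into a protocol as in (3). Finally, (3) implies (1) by Theorem 1.1(1). ∎

**Remark 5.3.** Theorem 1.1(1) also constrains bounded tasks that are not noise stable. Suppose that $\Pi$ is run on a $\rho$-correlated copy of $x$, for any constant $0<\rho<1$. Its utility for $U$ is then the utility of $\Pi$ for the noise-stable task $T_\rho U$. By Jensen's inequality, $\mathrm{opt}_\varepsilon(T_\rho U)\le\mathrm{opt}_\varepsilon(U)$. So, without key agreement, no constant advantage over randomized response survives a constant rate of input noise, however small.

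## 6 Unconditional Lowerbounds with a Random Oracle

Let all parties and distinguishers have access to one random oracle. Call an algorithm efficient if it makes polynomially many queries, whatever its running time. We keep $n$ polynomial in $\kappa$.

We use the following theorem of Barak and Mahmoody [BM09], which sharpens that of Impagliazzo and Rudich [IR89]. Suppose that Alice and Bob make at most $Q$ queries each and agree with probability at least $p$. Then, for every $\delta>0$, an eavesdropper with $\mathrm{poly}(Q/\delta)$ queries guesses Alice's output with probability at least $p-\delta$.

**Theorem 6.1.** *In the random oracle model, both parts of Theorem 1.1 hold with no assumption.*

**Proof.** Include the oracle in the probability space, and allow the functions defining $H(V)$ to query it. Our proofs use only that efficient algorithms are closed under composition, polynomial repetition, arithmetic, and hardwiring of oracle-independent values. These properties still hold.

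The assumption on key agreement entered only in Lemma 4.2. The protocol constructed there has limiting agreement above $\frac12+\frac\gamma8$, while no efficient eavesdropper has limiting success above $\frac12+\frac\eta4$. This contradicts the quoted theorem with $\delta=\gamma/16$. ∎

An information-theoretically private protocol makes no queries and satisfies Definition 2.1 in this model. Take $\kappa=n$, $m\le n(t+1)/4$, and any fixed $\lambda$. Then Theorem 6.1 gives the main theorem of [BNO11] for all large $n$, without the factor $\ell\sqrt{\log\ell}$.
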